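# A Short Proof of Bandwidth Optimality for Local Polynomial Regression with Short-Range Correlated Errors and Regular Kernels

Claude

*Autonomous unpublished manuscript*

## SUMMARY

De Brabanter et al. (2018) expanded the residual sum of squares of a local polynomial fit with correlated errors, and concluded that its minimizer is an asymptotically optimal bandwidth when the kernel satisfies $K(0)=0$. We give a short proof in which one eigenvalue bound replaces their case analysis of fourfold sums. We assume an independent design with a positive continuous density on finitely many compact intervals, and short-range errors with Gaussian-type fourth moments. For a fit of degree $p$, the regression function has $p+1$ continuous derivatives, the kernel has $2p+1$ moments and the bandwidth is of order $n^{-1/(2p+3)}$. Their additional decay condition on the correlation is not needed. Uniformity in the bandwidth and optimality are proved under a Hölder condition that all their kernels satisfy. A counterexample shows that both can fail under their stated assumptions alone.

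*Some key words:* Bandwidth selection; Correlated errors; Local polynomial regression; Quadratic form.

## 1. INTRODUCTION

Let the design points $X=(X_1,\dots,X_n)$ have common density $f$ on $\Omega\subset\mathbb R$, and let
$$Y_i=m(X_i)+e_i,\qquad E(e_i\mid X)=0,\qquad \operatorname{cov}(e_i,e_j\mid X)=V_{ij}=\sigma^2\rho_n(X_i-X_j).$$
Here $0<\sigma^2<\infty$, and $\rho_n$ is an unknown stationary correlation function. The task is to choose the bandwidth for a local polynomial estimator of $m$.

Ordinary cross-validation mistakes correlated noise for signal (Hart, 1991; Opsomer et al., 2001). For fixed designs, Kim et al. (2009) and De Brabanter et al. (2011) countered this with kernels that vanish at the origin. De Brabanter et al. (2018) carried the method over to random designs. Their Theorem 2 relates the residual sum of squares to the average squared error, and their Theorem 3 deduces asymptotic optimality. The proof replaces the weights by equivalent kernels and splits a fourfold sum according to which indices coincide. It then splits each case by polynomial degree and bounds the resulting multiple integrals. We know of no other proof. Liu & Kong (2025) treat a related problem, with annular kernels, slower decay of the correlation and mean integrated squared error as the loss.

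In this article the sums are left in matrix form. The absolute row sums of $V$ are uniformly $O_p(\log n)$, and hence so is its largest eigenvalue. The smoother matrix $L$ at bandwidth $h$ has squared Frobenius norm $O_p(1/h)$. Therefore $e^TLe$ is within $O_p(h^{-1/2}\log n)$ of its conditional mean, whereas an accuracy of $o_p(1/h)$ is enough. The same bound yields uniformity in $h$ and a lower bound on the loss. Optimality needs both, and neither is worked out in the original proof.

The ingredients are familiar. Reducing optimality to linear and quadratic forms in the errors is the approach of Härdle & Marron (1985) and Li (1987). Our bounds on the weights are random design versions of those in Tsybakov (2009, §1.6). Caron et al. (2021) and Caron Parte et al. (2026) control dependence through the spectral radius of $V$ in Gaussian model selection. The chaining argument is Kolmogorov's, and Benhenni et al. (2021) use chaining for bandwidth selection with martingale difference errors. No result of De Brabanter et al. (2018) is used in our proofs.

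## 2. SMOOTHER MATRIX AND ASSUMPTIONS

Fix an integer $p\ge0$ and constants $0<a<b$, and put $\eta=n^{-1/(2p+3)}$ and $\mathcal H_n=[a\eta,b\eta]$. Write $z(u)=(1,u,\dots,u^p)^T$, $\kappa(u)=z(u)K(u)$, $\varepsilon_1=z(0)$ and $u_{ij}=(X_j-X_i)/h$. The local polynomial fit of degree $p$ is $\hat m(X_i)=\sum_jL_{ij}Y_j$, where
$$L_{ij}=\frac{\alpha_i^T\kappa(u_{ij})}{nh},\qquad \alpha_i=M_i^{-1}\varepsilon_1,\qquad M_i=\frac1{nh}\sum_jz(u_{ij})z(u_{ij})^TK(u_{ij}).$$
We say that the fit exists if every $M_i$ is invertible. It then reproduces polynomials of degree at most $p$, because $\sum_jL_{ij}z(u_{ij})=\varepsilon_1$. The bias vector $B$ has entries $B_i=\sum_jL_{ij}m(X_j)-m(X_i)$.

Our conditions are as follows.

*Assumption 1.* The function $m$ has $p+1$ continuous derivatives on an interval containing $\Omega$.

*Assumption 2.* The $X_i$ are independent, $\Omega$ is a finite union of nondegenerate compact intervals, and $f$ is continuous and positive on $\Omega$ and zero elsewhere.

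*Assumption 3.* The kernel $K$ is nonnegative, symmetric and continuous at $0$. Moreover, $(1+|u|)^pK(u)$ is bounded and $0<\int(1+|u|)^{2p+1}K(u)\,du<\infty$.

*Assumption 4.* The sequence $n\int|\rho_n|$ is bounded, $n\int\rho_n\to\rho_c$, and $n\int_{|x|\ge\epsilon_n}|\rho_n(x)|\,dx\to0$ whenever $n\epsilon_n\to\infty$.

*Assumption 5.* For all indices, $\operatorname{cov}(e_ie_j,e_ke_l\mid X)=V_{ik}V_{jl}+V_{il}V_{jk}$.

These follow from the assumptions of De Brabanter et al. (2018) once four conventions of that paper are made explicit. Its proofs treat the design points as independent, and they condition on the whole design. Its bias formula contains kernel moments up to order $2p+1$. Finally, the design region must be regular, since on an arbitrary compact set a design point may be isolated and the fit may not exist.

Statements that are uniform over $\mathcal H_n$ use one more condition, discussed in Section 4.

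*Assumption 6.* There are $\theta\in(1/2,1]$ and a function $G$, with $(1+|u|)^pG(u)$ bounded and $(1+|u|)^{2p+1}G(u)$ integrable, such that
$$|K(u/s)-K(u/t)|\le|s-t|^\theta G(u)\qquad(u\in\mathbb R;\ s,t\in[a,b]).$$

## 3. MAIN THEORETICAL RESULTS

Let $\mathrm{RSS}(h)=n^{-1}\sum_i\{Y_i-\hat m(X_i)\}^2$ and $\mathrm{ASE}(h)=n^{-1}\sum_i\{\hat m(X_i)-m(X_i)\}^2$. The vector of estimation errors is $B+Le$, so
$$n\,\mathrm{RSS}(h)=n\,\mathrm{ASE}(h)+e^Te-2B^Te-2e^TLe,\tag{1}$$
$$n\,\mathrm{ASE}(h)=B^TB+2(L^TB)^Te+e^TL^TLe.\tag{2}$$
With $\mu$ denoting Lebesgue measure, define
$$S=\int zz^TK,\qquad S^{00}=\varepsilon_1^TS^{-1}\varepsilon_1,\qquad K_p^*=\varepsilon_1^TS^{-1}\kappa,\qquad\tau=\sigma^2\{\mu(\Omega)+\rho_c\}.$$
The first two theorems are proved in the Supplementary Material below.

**THEOREM 1.** *Let Assumptions 1–5 hold. For every nonrandom sequence $h\in\mathcal H_n$, the fit exists with probability tending to one and*
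$$\mathrm{RSS}(h)=\mathrm{ASE}(h)+\frac1n\sum_{i=1}^ne_i^2-\frac{2\tau K(0)S^{00}}{nh}+o_p\{n^{-(2p+2)/(2p+3)}\}.\tag{3}$$

This is Theorem 2 of De Brabanter et al. (2018) with three hypotheses removed: that $p$ be odd, that $n\int\rho_n^2$ converge, and that $n^\delta\int|\rho_n|$ be bounded for some $\delta>1$. The last forces $\rho_c=0$. It therefore excludes their two examples, $\exp(-\lambda n|x|)$ and $(1+\lambda n^2x^2)^{-1}$, for which $\rho_c$ equals $2/\lambda$ and $\pi\lambda^{-1/2}$. Both satisfy Assumption 4.

**THEOREM 2.** *Let Assumptions 1–6 hold. With probability tending to one, the fit exists and is continuous in $h$ throughout $\mathcal H_n$. Both (3) and*
$$\mathrm{ASE}(h)=\frac{B^TB}{n}+\frac{\tau}{nh}\int K_p^{*2}+o_p\{n^{-(2p+2)/(2p+3)}\}\tag{4}$$
*hold uniformly over $h\in\mathcal H_n$.*

**THEOREM 3.** *Let Assumptions 1–6 hold, let $K(0)=0$, and let $\hat h$ minimize $\mathrm{RSS}$ over $\mathcal H_n$. Then*
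$$D_n=\sup_{h\in\mathcal H_n}\Big|\mathrm{RSS}(h)-\mathrm{ASE}(h)-\frac1n\sum_{i=1}^ne_i^2\Big|=o_p\{n^{-(2p+2)/(2p+3)}\},$$
*and $\mathrm{ASE}(\hat h)/\inf_{h\in\mathcal H_n}\mathrm{ASE}(h)\to1$ in probability.*

*Proof.* The first claim is the uniform version of (3). An integrable correlation function has a nonnegative integral, so $\rho_c\ge0$ and $\tau>0$. Also $\int K_p^{*2}>0$, because $\int K_p^*=1$. By (4),
$$n\eta\inf_h\mathrm{ASE}(h)\ge\frac\tau b\int K_p^{*2}+o_p(1).$$
The definition of $\hat h$ gives $0\le\mathrm{ASE}(\hat h)-\inf_h\mathrm{ASE}(h)\le2D_n=o_p\{(n\eta)^{-1}\}$. Dividing by the infimum completes the proof. $\square$

## 4. CHOICE OF KERNEL

Assumption 6 holds for every Lipschitz kernel with $K(u)=O(|u|^{-4p-6})$. Indeed, $|K(u/s)-K(u/t)|$ is then bounded both by $C|u||s-t|$ and by $C(1+|u|)^{-4p-6}$. A weighted geometric mean of these bounds, with weight $\theta$ slightly above $1/2$ on the first, gives the assumption. This covers all Lipschitz kernels of compact support, the Gaussian kernel, and the three kernels with $K(0)=0$ compared by De Brabanter et al. (2018).

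Their Theorem 3 is stated with Lipschitz continuity at the origin only, although their supplement uses it globally. In that stated generality the theorem is false, so Assumption 6 cannot simply be omitted.

**PROPOSITION 1.** *There is a model with independent errors satisfying Assumptions 1–5, and a kernel that vanishes on $[-1,1]$ and decays exponentially, for which both conclusions of Theorem 3 fail.*

*Proof.* Take $m=0$ and a uniform design on $[0,1]$. Let the errors be independent of each other and of the design, with values $0,\sqrt3,-\sqrt3$ and probabilities $2/3,1/6,1/6$. Then $Ee_i^2=1$, $Ee_i^4=3$ and $\int|\rho_n|=0$, so Assumptions 4 and 5 hold.

Let $\langle x\rangle$ be the distance from $x$ to the nearest integer, and put
$$N=\{u:\langle k!\,u\rangle>1/6\text{ for all large }k\}.$$
This symmetric Borel set is null, since $(k!\,u)_k$ is equidistributed modulo one for almost every $u$ by Weyl's theorem (Kuipers & Niederreiter, 1974, Ch. 1). Let $K_0$ be the density proportional to $\max(u^2-1,0)\exp(-u^2)$. Set $K=0$ on $N$ and $K=K_0$ elsewhere.

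Fix the sample, and let
$$D=\{v:\langle vX_i-e_i/(3\sqrt3)\rangle<1/12\text{ for all }i\}.$$
Almost surely the $X_i$ are linearly independent over the rationals. By Kronecker's theorem, every orbit of the flow in direction $X$ on the $n$-torus is then dense. Compactness gives a $T$ such that every interval of length $T$ contains a closed subinterval of $D$ of length $1/24$.

Starting from a large $k$, we can therefore choose nested closed intervals $J_k\subset\{1/h:h\in\mathcal H_n\}$ of length $1/(24\,k!)$ with $k!J_k\subset D$. Let $1/h^*$ be their common point. At $h=h^*$ we have $u_{ij}\in N$ exactly when $e_i\ne e_j$. Thus the fit at $X_i$ uses only responses equal to $Y_i$.

With probability tending to one, each error value occurs at least $p+1$ times in each of $[0,1/3]$ and $[2/3,1]$. For large $n$ the fit at $h^*$ then exists, and $\mathrm{RSS}(h^*)=0$. Every minimizer of RSS consequently interpolates the data, so $\mathrm{ASE}(\hat h)=n^{-1}e^Te\to1$ in probability and $D_n\ge2n^{-1}e^Te$. On the other hand, at $h=a\eta$ the fits with $K$ and $K_0$ agree almost surely, so $\mathrm{ASE}(a\eta)=o_p(1)$ by (4) and Lemma B below. $\square$

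## 5. DISCUSSION

The condition $K(0)=0$ plays no part in controlling fluctuations. Its only role is to remove the leading term from the mean of $e^TLe$. Likewise, Assumption 5 is used only to bound the variance of a quadratic form, so any errors satisfying (9) below are covered.

We do not claim that Assumption 6 is the weakest possible. A Lipschitz kernel with slowly decaying, oscillating tails may satisfy Assumption 3 but not Assumption 6. For such a kernel we prove Theorem 1 only.

## SUPPLEMENTARY MATERIAL

### S1. PROOF OF THEOREM 1

Throughout this section Assumptions 1–5 hold and $h\in\mathcal H_n$ is nonrandom. Constants $C,c>0$ do not depend on $n$, $h$ or the indices. Put $\rho_{ij}=\rho_n(X_i-X_j)$ and $r_i=\sum_j|\rho_{ij}|$. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The notation $\xi_i\approx\zeta_i$ means that $n^{-1}\sum_i\|\xi_i-\zeta_i\|=o_p(1)$.

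For $v\in\mathbb R^n$ and an $n\times n$ matrix $A$, define
$$\|v\|_*=\frac{\max_i|v_i|}{\eta^{p+1}},\qquad\|A\|_*=\max\Big\{n\eta\max_{i,j}|A_{ij}|,\ \max_i\sum_j|A_{ij}|,\ \max_j\sum_i|A_{ij}|\Big\}.$$
Directly from the definitions, $\|A^T\|_*=\|A\|_*$ and
$$\|Av\|_*\le\|A\|_*\|v\|_*,\qquad\|A_1A_2\|_*\le\|A_1\|_*\|A_2\|_*,\qquad\|A\|_F^2\le\|A\|_*^2/\eta.\tag{5}$$

**LEMMA A.** *(i) We have $Er_i^2\le C$, and $\max_ir_i\le C\log n$ with probability tending to one.*

*(ii) Let $g$ be integrable with $|g(u)|\le C(1+|u|)^{2p+1}$, and let $w$ be continuous on $\Omega$. Then, with $wf=0$ outside $\Omega$,*
$$\max_i\Big|\frac1{nh}\sum_jg(u_{ij})w(X_j)-\int g(u)(wf)(X_i+hu)\,du\Big|=o_p(1).$$
*In particular, $(nh)^{-1}\sum_jg(u_{ij})w(X_j)\approx(wf)(X_i)\int g$.*

*Proof.* For independent $\xi_j$ with $|\xi_j|\le\gamma$ and $\sum_jE|\xi_j|\le C$, the variance of the sum is at most $C\gamma$. Bernstein's inequality (Boucheron et al., 2013, Ch. 2) gives
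$$\operatorname{pr}\Big\{\Big|\sum_j(\xi_j-E\xi_j)\Big|>x\Big\}\le2\exp\Big\{-\frac{x^2}{2\gamma(C+x)}\Big\}.$$
Apply this conditionally on $X_i$ to the terms $j\ne i$, and take a union bound over $i$.

For (i), use $\gamma=1$ and $x=8\log n$. The conditional mean and variance of $r_i$ are bounded, so $Er_i^2\le C$.

For (ii), $|u_{ij}|\le C/h$ allows $\gamma=C/(nh^{2p+2})\le C\eta$, and $n\exp(-c/\eta)\to0$. The term $j=i$ and the factor $(n-1)/n$ in the mean contribute $O(\eta)$. The last claim follows by dominated convergence, as $wf$ is bounded and almost everywhere continuous. $\square$

**LEMMA B.** *With probability tending to one, all eigenvalues of all $M_i$ exceed $c$, and $\|L\|_*+\|B\|_*\le C$. Moreover, $\alpha_i\approx S^{-1}\varepsilon_1/f(X_i)$.*

*Proof.* By Lemma A, $M_i=\int z(u)z(u)^TK(u)f(X_i+hu)\,du+o_p(1)$ uniformly in $i$. Fix $T$ with $\int_0^TK>0$. For large $n$, $\Omega$ contains $[X_i,X_i+hT]$ or $[X_i-hT,X_i]$. The matrices $\int_0^Tzz^TK$ and $\int_{-T}^0zz^TK$ are positive definite and $\min_\Omega f>0$, which gives the eigenvalue bound. Inverting $M_i\approx f(X_i)S$ gives the claim about $\alpha_i$.

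Lemma A also shows that, with probability tending to one,
$$\max_i\frac1{nh}\sum_j(1+|u_{ij}|)^{2p+1}K(u_{ij})\le C.\tag{6}$$
The bound $|L_{ij}|\le C(nh)^{-1}(1+|u_{ij}|)^pK(u_{ij})$ is symmetric in $i$ and $j$, so $\|L\|_*\le C$. Let $R_{ij}$ be the remainder at $X_j$ of the degree $p$ Taylor expansion of $m$ about $X_i$. Since the fit reproduces polynomials,
$$B_i=\sum_jL_{ij}R_{ij},\qquad|R_{ij}|\le C|X_j-X_i|^{p+1}.\tag{7}$$
Now (6) gives $\|B\|_*\le C$. $\square$

The next lemma replaces the analysis of fourfold sums.

**LEMMA C.** *Let $v$ and $A$ be functions of $X$. On the event $\max_ir_i\le C\log n$,*
$$E\{(\eta v^Te)^2\mid X\}\le C\|v\|_*^2\,\eta\log n,\tag{8}$$
$$\operatorname{var}(\eta e^TAe\mid X)\le C\|A\|_*^2\,\eta\log^2n.\tag{9}$$

*Proof.* Since $V$ is symmetric, $\|V\|\le\sigma^2\max_ir_i\le C\log n$. For (8), use $v^TVv\le\|V\|\|v\|^2$ and $\|v\|^2\le n\eta^{2p+2}\|v\|_*^2=\|v\|_*^2/\eta$. For (9), Assumption 5 and the Cauchy–Schwarz inequality give
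$$\operatorname{var}(e^TAe\mid X)=\operatorname{tr}(A^TVAV)+\operatorname{tr}(AVAV)\le2\|V\|^2\|A\|_F^2,$$
and (5) applies. $\square$

**LEMMA D.** *Let $\phi$ be a constant, and let $\omega\ge0$ be bounded, measurable and continuous at $0$, with $\omega(0)=0$. Let $A$ be a function of $X$ such that $nhA_{ii}\approx\phi/f(X_i)$. Suppose that, with probability tending to one, $\|A\|_*\le C$ and $nh|A_{ij}-A_{ii}|\le\omega(u_{ij})$ for all $i,j$. Then $h\,e^TAe\to\tau\phi$ in probability.*

*Proof.* By (9), it suffices to treat the conditional mean $\sigma^2n^{-1}\sum_{i,j}(nhA_{ij})\rho_{ij}$. Splitting the integral at $|x|=\eta^2$ and using Assumption 4 shows that
$$n\int\omega(x/h)|\rho_n(x)|\,dx\to0.\tag{10}$$
Put $\Delta_i=|nhA_{ii}-\phi/f(X_i)|$. Replacing $nhA_{ij}$ by $\phi/f(X_i)$ changes the conditional mean by at most $\sigma^2$ times
$$\frac1n\sum_{i\ne j}\omega(u_{ij})|\rho_{ij}|+\Big(\frac1n\sum_i\Delta_i^2\Big)^{1/2}\Big(\frac1n\sum_ir_i^2\Big)^{1/2}.$$
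The first term has expectation tending to zero by (10). The second is $o_p(1)$, because $Er_i^2\le C$ and the $\Delta_i$ are bounded with average $o_p(1)$.

It remains to find the limit of $U=n^{-1}\sum_{i,j}\rho_{ij}/f(X_i)$. We have
$$EU=\mu(\Omega)+(n-1)\int\rho_n(x)\operatorname{pr}(X_1+x\in\Omega)\,dx\to\mu(\Omega)+\rho_c.$$
This follows from (10) with $\omega(u)=\min(1,|u|)$, since $\operatorname{pr}(X_1+x\notin\Omega)\le C\min(1,|x|)$.

Let $U_k'$ and $r_k'$ be the values of $U$ and $r_k$ when $X_k$ is replaced by an independent copy. Then $|U-U_k'|\le C(r_k+r_k')/n$. The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) gives
$$\operatorname{var}U\le\frac12\sum_kE(U-U_k')^2\le C/n.\qquad\square$$

*Proof of Theorem 1.* Lemma B and (8) give $B^Te=o_p(1/\eta)$. By Lemma B, Lemma D applies to $A=L$ with $\phi=K(0)S^{00}$ and $\omega(u)=C\|\kappa(u)-\kappa(0)\|$. Hence $e^TLe=\tau K(0)S^{00}/h+o_p(1/\eta)$. Substitute both into (1), noting that $(n\eta)^{-1}=n^{-(2p+2)/(2p+3)}$. $\square$

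### S2. PROOF OF THEOREM 2

Write $h=t\eta$, and regard $M_i$, $L$ and $B$ as functions of $t\in[a,b]$. By (1) and (2), we must show that the four processes
$$\eta B^Te,\qquad\eta(L^TB)^Te,\qquad\eta e^TLe-\frac\tau tK(0)S^{00},\qquad\eta e^TL^TLe-\frac\tau t\int K_p^{*2}\tag{11}$$
tend to zero in probability, uniformly in $t$.

Since $K(u/t)\le K(u/a)+CG(u)$, we may enlarge $G$ so that it is symmetric and $K(u/t)\le G(u)$ for all $t$. Integrating $K(u)\le G(tu)$ over $t$ shows that $|u|^{2p+2}K(u)$ is bounded. Assumptions 3 and 6 also make $K$ continuous. Thus $\kappa$ is continuous and vanishes at infinity, so it is uniformly continuous.

*Fixed $t$.* The first three processes tend to zero by Section S1 and (5). For the fourth, we verify the conditions of Lemma D for $A=L^TL$. The norm bound follows from (5). Lemma B with (6), followed by Lemma A with $w=f^{-2}$, gives
$$nhA_{ii}=\frac1{nh}\sum_k\{\alpha_k^T\kappa(u_{ki})\}^2\approx\frac1{nh}\sum_k\frac{K_p^*(u_{ki})^2}{f(X_k)^2}\approx\frac{\int K_p^{*2}}{f(X_i)}.$$
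Finally,
$$nh|A_{ij}-A_{ii}|\le C\sum_k|L_{ki}|\,\|\kappa(u_{kj})-\kappa(u_{ki})\|\le C\sup_x\|\kappa(x+u_{ij})-\kappa(x)\|,$$
and the right-hand side serves as $\omega(u_{ij})$.

*Increments.* Put $v_{ij}=(X_j-X_i)/\eta$. Lemma A, whose proof applies equally at bandwidth $\eta$, shows that with probability tending to one
$$\max_i\frac1{n\eta}\sum_j(1+|v_{ij}|)^{2p+1}G(v_{ij})\le C.\tag{12}$$
For $0\le k\le2p$, consider $(nh)^{-1}u_{ij}^kK(u_{ij})$ as a function of $t$. Its absolute value and its Hölder constant of order $\theta$ are both at most $C(n\eta)^{-1}|v_{ij}|^kG(v_{ij})$. Hence $\|M_i(s)-M_i(t)\|\le C|s-t|^\theta$.

The eigenvalue bound of Lemma B, applied on a sufficiently fine fixed grid, therefore extends to all $t$ with $c/2$ in place of $c$. It follows that the $\alpha_i$ are uniformly bounded and Hölder of order $\theta$. So $L_{ij}$ has absolute value and Hölder constant at most $C(n\eta)^{-1}(1+|v_{ij}|)^pG(v_{ij})$. The remainders in (7) do not depend on $t$, and (12) now gives, for all $s,t$,
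$$\|L(t)\|_*+\|B(t)\|_*\le C,\qquad\|L(s)-L(t)\|_*+\|B(s)-B(t)\|_*\le C|s-t|^\theta.$$
By (5), the same bounds hold for $L^TL$ and $L^TB$.

These bounds and $\max_ir_i\le C\log n$ hold on an event that depends only on $X$ and has probability tending to one. Let $Z_n$ be any process in (11) on this event, and zero otherwise. Its paths are continuous. Apply Lemma C to the increments, together with the elementary bound $|E(\eta e^TAe\mid X)|\le\sigma^2\|A\|_*\,n^{-1}\sum_ir_i$. Since $Er_i^2\le C$,
$$E\{Z_n(s)-Z_n(t)\}^2\le C|s-t|^{2\theta}.$$

*Chaining.* Divide $[a,b]$ into $2^l$ equal intervals. The largest absolute increment of $Z_n$ between neighbouring grid points has expectation at most $C2^{l/2-l\theta}$. By continuity, $\sup_t|Z_n(t)|$ exceeds the maximum of $|Z_n|$ on the grid of level $k$ by a variable with expectation at most
$$C\sum_{l>k}2^{-l(\theta-1/2)}.$$
For fixed $k$ the grid maximum is $o_p(1)$. Letting $n\to\infty$ and then $k\to\infty$ proves the theorem. $\square$
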